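# Global convergence of Riemannian conic particle descent from small initial weights for separated Gaussian mixtures with unknown covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro, Denis and Marteau proposed Conic Particle Gradient Descent (CPGD) with Fisher–Rao position updates to solve the Beurling-LASSO (BLASSO) for Gaussian mixtures with unknown diagonal covariances. Their guarantees need either a grid of size exponential in the dimension or a nearly optimal starting point. We prove global convergence of the fixed-step iteration, for diagonal and for full covariances. We assume that the components are separated, that the regularization lies between the noise level and the component amplitudes, that the initial weights are polynomially small, and that the position step is half the weight step. The initial positions are arbitrary, provided each component has a particle within a given radius; the required separation grows with this radius. The iterates converge exponentially fast to the unique BLASSO solution, which has exactly one atom per component. For $s$ components in dimension $d$ with proportions at least $a_{\min}$, it suffices to start from $O(a_{\min}^{-1}\ln 2s)$ data points if the means are $C\sqrt{d+\ln(1/a_{\min})}$ maximal standard deviations apart. With a second initialization, the result covers components that share their mean and have sufficiently different covariances. The proof rests on an exact identity linking the Fisher–Rao gradient to the harmonic oscillator.

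## 1. Introduction

This paper asks whether a particle method can solve the BLASSO for Gaussian mixtures when it is started from the data, with few particles.

**The Beurling-LASSO for Gaussian mixtures.** The BLASSO [5, 6] fits an observation by a superposition of features and penalizes the total mass of the mixing measure. Giard, De Castro and Marteau [2] applied it to Gaussian mixtures with an unknown number of components and unknown diagonal covariances. They obtained nearly parametric rates under a separation condition. The problem is convex but infinite-dimensional.

**Conic Particle Gradient Descent.** CPGD [3] represents the measure by $p$ weighted particles. It updates the weights multiplicatively and moves the positions along a gradient. Giard, De Castro, Denis and Marteau [1] take this gradient in the Fisher–Rao metric and prove two convergence results.

- From a grid of $K^d$ particles, $K$ iterations reduce the optimality gap of the averaged iterate to order $\ln K/\sqrt K$.
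- If the initial gap is at most $J_0\kappa^{12}$, where $\kappa$ is the regularization parameter, the gap contracts at a rate proportional to $\kappa^6$.

They point out that $J_0$ depends on the unknown solution, and they give no way to meet this condition. They leave global convergence and general covariance matrices open. We treat both, for separated mixtures and small initial weights.

**A conservation law.** Each Gaussian feature $g_z$ is the ground state of a harmonic oscillator $H_z\succeq0$. Let $E_z(x)=\langle g_x,H_zg_x\rangle$. Suppose the position step is half the weight step and the residual is a multiple of $g_z$. Then, in continuous time, every particle $(\omega,x)$ conserves $e^{\kappa t}\omega E_z(x)$, however far it is from $z$. A particle can therefore gain weight only by approaching a component. We show that this law is stable under noise, interaction between components and time discretization.

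**Related works.** The global guarantees of Chizat [3] require an initialization that samples the whole parameter space. De Castro, Gadat and Marteau [4] avoid this by creating and deleting particles. Here the set of particles is fixed. Our description of the solution uses dual certificates, as in [6, 7, 2].

The closest global result for mixtures is due to Zhou, Xu, Fazel and Du [8]. It concerns over-parameterized gradient EM with identity covariances, with the weights nearly re-optimized at each step. It assumes a mean separation of order at least $\sqrt{dp}$ and gives a polynomial rate. The role of $\sqrt d$ for that algorithm is examined in [9], and local linear rates are obtained in [10]. For our different loss, the covariances are learned, the rate is exponential, and the mean separation in Corollary 4.1 does not depend on $p$. Methods that are not local descents on the parameters need far less separation [12, 13].

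Several ideas are borrowed. Seeding with extra data points is due to Dasgupta and Schulman [11]. The alignment of small units before they grow is known for neural networks [14], and their successive activation is known for tensor decomposition [15]. That quadratic Hamiltonians are tangent to the family of Gaussians is classical in quantum dynamics [16].

**Outline of the paper and main results.** Section 2 describes the problem and the algorithm. Section 3 states the oscillator identity and the global convergence theorem (Theorem 3.3). It also shows, under a separation that depends on $\kappa$, that no stationary point splits a component, whatever $p$ (Theorem 3.4). Section 4 gives two data-driven initializations. The longer proofs are in the appendix.

Throughout, $C$ denotes universal constants and $c_0>0$ is a sufficiently small universal constant. Neither depends on $d$, $s$ or $p$.

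## 2. Optimization problem

### 2.1 Framework

**Features.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices (full model) or of diagonal ones (diagonal model). Let $\Pi$ be the orthogonal projection onto $\mathbb S$. For $x=(t,S)\in\mathbb R^d\times\mathbb S$ with $S\succ0$, let $g_x$ be the square root of the density of $\mathcal N(t,S)$. It is a positive unit vector of $L^2(\mathbb R^d)$. Put $K(x,x')=\langle g_x,g_{x'}\rangle$ and
$$\mathcal X=\{(t,S):S\succ0,\ \sigma_-^2I\preceq S\preceq\sigma_+^2I\},\qquad 0\le\sigma_-<\sigma_+\le\infty .$$
The unconstrained case $\sigma_-=0$, $\sigma_+=\infty$ is allowed.

**Optimization problem.** Given $y\in L^2$ and $\kappa>0$, we minimize
$$J(\mu)=\tfrac12\|y-\Psi\mu\|^2+\kappa\,\mu(\mathcal X),\qquad \Psi\mu=\int g_x\,d\mu(x),\tag{$\mathcal P_\kappa$}$$
over finite nonnegative measures on $\mathcal X$.

**Geometry.** The Fisher–Rao norm of a tangent vector $(h,H)$ is
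$$|(h,H)|_x^2=\|dg_x[h,H]\|^2=\tfrac14h^\top S^{-1}h+\tfrac18\|S^{-1/2}HS^{-1/2}\|_F^2 .$$
For $q\in L^2$, write $\eta_q(x)=\langle g_x,q\rangle$. Half of its Riemannian gradient is
$$v_q(x)=\tfrac12\nabla^{\mathfrak g}\eta_q(x)=\Big(\int(\xi-t)\,g_xq\,d\xi,\ \ \Pi\!\int\big((\xi-t)(\xi-t)^\top-S\big)\,g_xq\,d\xi\Big).$$

In the diagonal model this is the setting of [1], with $S=\frac14\operatorname{diag}(2u_l^2+\tau^2)$. Indeed, convolution with $\mathcal N(0,\frac{\tau^2}2I)$ maps $L^2$ isometrically onto the Hilbert space used there, and it identifies the features, kernels and metrics. Our parameter set may be larger. A minimizer over $\mathcal X$ is also a minimizer over any subset containing its atoms.

### 2.2 Optimization procedure

The Fréchet derivative of $J$ at $\mu$ is $\kappa-\eta_q$, where $q=y-\Psi\mu$. Let $\mathcal R_x(v)$ be either $\exp_x(v)$ (Riemannian descent) or $x+v$ (natural gradient descent in the coordinates $(t,S)$). All results hold for both. The map $\operatorname{clip}$ truncates the eigenvalues of $S$ to $[\sigma_-^2,\sigma_+^2]$.

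> **Algorithm 1 (Riemannian CPGD).** Start from $\mu^1=\sum_{j=1}^p\omega_j^1\delta_{x_j^1}$. For $k\ge1$, put $q=y-\Psi\mu^k$ and set, for every $j$,
> $$\omega_j^{k+1}=\omega_j^k\,e^{\alpha(\eta_q(x_j^k)-\kappa)},\qquad x_j^{k+1}=\operatorname{clip}\mathcal R_{x_j^k}\big(\alpha v_q(x_j^k)\big).$$

This is the scheme of [1] with position step $\beta=\alpha/2$. No particle is frozen, added or removed.

## 3. Theoretical analysis of the algorithm

### 3.1 The oscillator identity

For $z=(t_z,S_z)$ and $x=(t,S)$, define the energy
$$E_z(x)=\tfrac14(t-t_z)^\top S_z^{-1}(t-t_z)+\tfrac14\operatorname{tr}\big(S_z^{-1}S+S^{-1}S_z-2I\big).$$
It is nonnegative and vanishes only at $x=z$. Let $A_z=S_z^{1/2}\nabla+\frac12S_z^{-1/2}(\xi-t_z)$ and $H_z=A_z^*A_z$. Then $H_z\succeq0$ and $H_zg_z=0$.

**Lemma 3.1.** *For all $x$, $z$ and $q\in L^2$,*
$$dE_z(x)[v_q(x)]+\eta_q(x)E_z(x)=\langle H_zg_x,q\rangle .\tag{1}$$

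*Proof.* After an affine change of variable, $z=(0,I)$. Then $A_zg_x=\frac12\big(t+(I-S^{-1})(\xi-t)\big)g_x$, so $\langle g_x,H_zg_x\rangle=E_z(x)$.

Since $H_z=-\Delta+|\xi|^2/4-d/2$, the function $H_zg_x$ is $g_x$ times a quadratic polynomial with Hessian in $\mathbb S$. Such functions form the space $\mathbb Rg_x\oplus\operatorname{range}(dg_x)$. Hence $H_zg_x-E_z(x)g_x\in\operatorname{range}(dg_x)$.

By the definition of the metric, $dg_x[2v_q]$ is the orthogonal projection of $q$ on this range. Therefore
$$dE_z[v_q]=\langle H_zg_x,dg_x[2v_q]\rangle=\langle H_zg_x-E_z(x)g_x,q\rangle.\qquad\square$$

For example, if $y$ is a multiple of $g_z$, the unconstrained continuous-time flow satisfies
$$\frac d{dt}\int E_z\,d\mu=-\langle H_z\Psi\mu,\Psi\mu\rangle-\kappa\int E_z\,d\mu .$$
The interaction between particles has a favorable sign, for any number of particles in any position.

### 3.2 Global convergence

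**The target.** From now on,
$$y=\sum_{i=1}^s\omega_i^0g_{x_i^0}+b,\qquad \omega_i^0>0,\qquad 2\sigma_-^2I\preceq S_i^0\preceq\tfrac12\sigma_+^2I,$$
where $b\in L^2$ is noise. Let $M$, $\omega_{\min}$ and $\omega_{\max}$ be the sum, minimum and maximum of the $\omega_i^0$. Write $E_i=E_{x_i^0}$.

**Separation.** The enlarged Voronoi cells and the *coherence* of the mixture are
$$\mathcal C_i=\{x\in\mathcal X:1+E_i(x)\le4\min_{i'}(1+E_{i'}(x))\},\qquad \delta=\max_{i\ne i'}\ \sup_{x\in\mathcal C_i}K(x,x_{i'}^0),$$
with $\delta=0$ if $s=1$. The coherence is small when the means are far apart, and also when the covariances are very different (Appendix E).

**Proposition 3.2 (The solution).** *Assume $\|b\|\le c_0\kappa$, $\kappa\le c_0\omega_{\min}$ and $s\delta^{1/4}\le c_0$. Then $(\mathcal P_\kappa)$ has a unique solution. It has the form $\mu^\star=\sum_{i=1}^s\omega_i^\star\delta_{x_i^\star}$, with*
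$$|\omega_i^\star-\omega_i^0+\kappa|+\omega_i^0\,|x_i^\star-x_i^0|_{x_i^0}\le C\big(\|b\|+s\delta^{1/4}\kappa\big).$$

**Theorem 3.3 (Global convergence).** *Let $p\ge1$ and $R\ge0$.*

*Choice of initialization. The points $x_1^1,\dots,x_p^1\in\mathcal X$ are arbitrary, except that for each $i$ some $j$ satisfies $E_i(x_j^1)\le R$. They carry a common weight*
$$0<\omega_{\rm in}\le\kappa\,(\kappa/M)^{21}/p^2 .$$

*Conditions on the problem and the step. Put*
$$\theta=e^{-4R-2},\qquad\Gamma=\ln\frac M{\omega_{\rm in}},\qquad G=\min\Big\{\Gamma,\frac{\omega_{\max}}{\omega_{\min}}\Big\},\qquad\epsilon=\frac{c_0\theta^2}{s^2G},$$
*and assume*
$$\delta\le\epsilon^4,\qquad\|b\|\le c_0\kappa,\qquad\kappa\le c_0\theta\,\omega_{\min},\qquad0<\alpha\le\epsilon/M .$$

*Convergence of CPGD. Algorithm 1 is well defined, $\mu^k\to\mu^\star$ weakly, and*
$$J(\mu^k)-J(\mu^\star)\le Cs^2\kappa^2e^{-\alpha\kappa k/2}\qquad\text{for all }k\ge\frac{C\,\Gamma}{\alpha\theta\,\omega_{\min}} .\tag{2}$$

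The proofs are in Appendices B and C. The starting point is close to the zero measure, so it is far from optimal, and no hypothesis refers to $\mu^\star$. All but $s$ of the particles may be placed adversarially.

The exponent 21 is not optimized. The weight $\omega_{\rm in}$ is chosen by the user and enters (2) through its logarithm. The amplitudes $\omega_i^0$ may differ by many orders of magnitude, as they do when a narrow component lies inside a wide one.

### 3.3 Stationary points

The next result involves no initialization. Call $\mu=\sum_j\omega_j\delta_{x_j}$, with all $\omega_j>0$, *stationary* if it satisfies the first-order conditions of the particle problem. With $q=y-\Psi\mu$, these are
$$\eta_q(x_j)=\kappa\quad\text{and}\quad d\eta_q(x_j)[x-x_j]\le0\quad\text{for all }x\in\mathcal X .$$
Let $\mathcal Z_i=\{x\in\mathcal X:K(x,x_i^0)\ge\kappa/(2M)\}$.

**Theorem 3.4 (No component is split).** *Assume $\|b\|\le c_0\kappa$ and $\kappa\le c_0\omega_{\min}$. Assume also that $K\le c_0^2(\kappa/M)^4$ on $\mathcal Z_i\times\mathcal Z_{i'}$ for $i\ne i'$.*

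*Then, for every $p$, each stationary measure is supported in $\bigcup_i\mathcal Z_i$ and has at most one distinct atom in each $\mathcal Z_i$. If it has $s$ atoms, it is a global minimizer. Otherwise $J(\mu)\ge\frac12(\omega_{\min}-\kappa)^2$.*

The proof is in Appendix D. The last hypothesis is void for $s=1$. Since $K(x,x')\le e^{-|t-t'|^2/(8\sigma_+^2)}$, it holds when the means are $C\sigma_+\sqrt{\ln(M/\kappa)}$ apart.

## 4. Statistical consequences

Let $X_1,\dots,X_n$ be drawn independently from $\sum_ia_i^0\,\mathcal N(t_i^0,\Sigma_i^0)$, where $\Sigma_i^0\in\mathbb S$ is positive definite and $a_i^0\ge a_{\min}$. For $\tau>0$, let $y$ be the density of $\frac1n\sum_l\mathcal N(X_l,\frac{\tau^2}2I)$. The model of Section 3.2 holds with
$$S_i^0=\tfrac12\Sigma_i^0+\tfrac{\tau^2}4I,\qquad\omega_i^0=a_i^0\det(8\pi S_i^0)^{-1/4},\qquad b=y-\mathbb Ey .$$
Inverting these relations at $\mu^\star$ gives estimators $(a_i^\star,t_i^\star,\Sigma_i^\star)$. Fix a failure probability $\nu\in(0,1)$ and set
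$$W_0=(2\pi\tau^2)^{-d/4},\qquad\kappa=\frac{3W_0}{c_0}\sqrt{\frac{\ln(2/\nu)}n},\qquad\omega_{\rm in}=\frac{\kappa\,(\kappa/W_0)^{21}}{p^2}.$$

**Corollary 4.1 (Starting at data points).** *There are universal constants $C,C'$ with the following property. Let $A=e/a_{\min}$. Assume $\Sigma_i^0\preceq u_{\max}^2I$ and*
$$\min_{i\ne i'}|t_i^0-t_{i'}^0|\ge Cu_{\max}\sqrt{d+\ln A},\qquad n\ge A^C\ln\frac2\nu,\qquad\frac2{a_{\min}}\ln\frac{2s}\nu\le p\le n .$$
*Choose*
$$\tau^2=u_{\max}^2\Big(1+\frac d{\ln A}\Big),\quad\sigma_-^2=\frac{\tau^2}8,\quad\sigma_+^2=2\tau^2,\quad\alpha=\frac{A^{-C}}{W_0},\quad x_j^1=\Big(X_j,\frac{\tau^2}4I\Big).$$
*With probability at least $1-\nu$, the iterates converge to the unique BLASSO solution, which has $s$ atoms. The bound in (2) holds for $k\ge A^{C'}\ln n$. Moreover, with $\varepsilon_n=A^{C'}\sqrt{\ln(2/\nu)/n}$,*
$$|t_i^\star-t_i^0|\le u_{\max}\sqrt d\,\varepsilon_n,\qquad\|\Sigma_i^\star-\Sigma_i^0\|_F\le u_{\max}^2d\,\varepsilon_n,\qquad|\ln(a_i^\star/a_i^0)|\le\sqrt d\,\varepsilon_n .$$

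All integrals in Algorithm 1 are Gaussian, so a natural gradient iteration costs $O(pnd^3)$ operations. The sample size, the number of particles and the running time are thus polynomial in $d$ and $1/a_{\min}$. This uses a larger $\tau$ than [1], where $\tau\le u_{\min}$. Since $s\le1/a_{\min}$, the number of components need not be known.

**Corollary 4.2 (No condition on the means).** *There is a universal constant $C$ with the following property. Let $\tau>0$, $\sigma_-=0$ and $\sigma_+=\infty$. Let $m=4$ in the diagonal model and $m=2d+2$ in the full model. Put $T=e^ds\min\{\ln n,\omega_{\max}/\omega_{\min}\}$, and assume*
$$\min_{i\ne i'}E_i(x_{i'}^0)\ge T^C,\qquad n\ge e^{Cd}\frac{W_0^2}{\omega_{\min}^2}\ln\frac2\nu,\qquad\frac2{a_{\min}^m}\ln\frac{2s}\nu\le p\le\frac nm .$$
*Take $p$ disjoint blocks of $m$ observations, with means $\hat t_j$ and unbiased empirical covariances $\hat\Sigma_j$. Start from $x_j^1=(\hat t_j,\frac12\Pi\hat\Sigma_j+\frac{\tau^2}4I)$, with $0<\alpha\le T^{-C}/W_0$.*

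*With probability at least $1-\nu$, the conclusions of Proposition 3.2 and Theorem 3.3 hold with $R=2d$.*

Here all the means may coincide. On the line, two concentric components with $S_1^0/S_2^0=\lambda$ have energy $(\lambda-1)^2/(4\lambda)$, so a ratio $\lambda$ polylogarithmic in $n$ suffices. For two equally weighted components forming a symmetric cross in the plane, a large constant anisotropy of the $S_i^0$ suffices. Both corollaries are proved in Appendix E.

## 5. Discussion and open problems

On separated mixtures, Riemannian CPGD with small initial weights needs no grid, no nearly optimal start and no birth–death step, and it handles full covariances. Three limitations remain.

**Initial weights.** Theorem 3.3 does not cover weights of order $1/p$. Theorem 3.4 describes the stationary points that such a start could reach, but it does not show that every component survives.

**Separation.** Our constants are large, and we do not claim that the numerical examples of [1] meet the hypotheses. The mixtures of Corollary 4.1 can also be clustered by pairwise distances. The content of that corollary is that the descent itself solves the convex problem.

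**Step sizes.** The conservation law uses $\beta=\alpha/2$. The AdaGrad variant implemented in [1] changes this ratio for each particle and is not covered.

# Appendix

## A. Technical lemmas and definitions

In Appendices A–D, the constants $C$ and those in $O(\cdot)$ and $\asymp$ are universal and independent of $c_0$, which is chosen last.

Affine changes of variable (diagonal ones in the diagonal model) act unitarily on $L^2$. They preserve $K$, $E$, the metric, $v_q$ and $\mathcal R$. Except when clipping is involved, we may therefore assume $z=(0,I)$. If $S$ has eigenvalues $\lambda_l$ and $a_l=(\lambda_l-1)^2/(4\lambda_l)$, then
$$E_z(x)=\tfrac14|t|^2+\sum_la_l,\qquad K(x,z)=e^{-\frac14t^\top(I+S)^{-1}t}\prod_l(1+a_l)^{-1/4},\qquad\lambda_l^{\pm1}\le2+4E_z(x).\tag{3}$$
For general $z$,
$$4E_z(x)=|S_z^{-1/2}(t-t_z)|^2+\|S_z^{-1/2}(S-S_z)S^{-1/2}\|_F^2 .\tag{4}$$

Let $B(z,\rho)=\{x:|x-z|_z\le\rho\}$. Fix a universal $r>0$, small enough for the local statements below. On $B(z,5r)$:

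- the norms $|\cdot|_x$ and $|\cdot|_z$ agree up to a factor $1+O(r)$;
- $E_z(x)\asymp|x-z|_z^2$ and $E_z(x)\le\frac12$;
- $\frac12S_z\prec S\prec2S_z$.

In particular, $B_i=B(x_i^0,5r)$ lies in $\mathcal C_i$ and in the interior of $\mathcal X$. Fix also a universal $r_1\in(0,1)$ with $\{E_z\le2r_1\}\subset B(z,r)$.

**Lemma A.1 (Controls on the energy).**

*(a) $e^{-E_z(x)}\le K(x,z)\le(1+E_z(x))^{-1/4}$.*

*(b) $1+E_z(x)\le C(1+E_z(z'))(1+E_{z'}(x))$ and $1+E_x(z)\le4(1+E_z(x))^2$.*

*(c) If $z'\in B(z,5r)$, then $\frac12\le\frac{1+E_{z'}(x)}{1+E_z(x)}\le2$ and $E_z(x)\le C(E_{z'}(x)+|z'-z|_z^2)$.*

*(d) If $z\in\mathcal X$, then $E_z(\operatorname{clip}x)\le E_z(x)$.*

*Proof.* (a) The lower bound is immediate from (3). Put $a=\sum a_l$. Since $1+\lambda_l\le4(1+a)$,
$$K^{-4}\ge(1+a)\exp\Big(\frac{|t|^2}{4(1+a)}\Big)\ge1+E_z(x).$$

(b), (c) The triangle inequality in (4) and the eigenvalue bound in (3) give
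$$\sqrt{E_z(x)}\le\|S_z^{-1/2}S_{z'}^{1/2}\|\sqrt{E_{z'}(x)}+\sqrt{(2+4E_{z'}(x))\,E_z(z')} .$$
The squared operator norm is at most $2+4E_z(z')$, and it is $1+O(r)$ in case (c). This proves the first part of (b). Applied in both directions, it proves (c). Exchanging $x$ and $z$ changes only the mean term, by a factor at most $2+4E_z(x)$, which gives the rest of (b).

(d) In an eigenbasis $(f_l)$ of $S$, the energy depends on $\lambda_l$ through $\lambda_l\,f_l^\top S_z^{-1}f_l+\lambda_l^{-1}f_l^\top S_zf_l$. This convex function attains its minimum in $[\sigma_-^2,\sigma_+^2]$. $\square$

We measure the effect of a residual on a set $U$ of parameters by the seminorm
$$[q]_U=\sup\{|\langle Qg_x,q\rangle|:\ x\in U,\ Q\text{ a polynomial of degree}\le4,\ \|Qg_x\|\le1\}\le\|q\| .$$
We write $[q]_x$ when $U=\{x\}$. Gaussian hypercontractivity [17, Theorem 5.10] gives $\|Q\|_{L^4}\le9\|Q\|_{L^2}$ for such polynomials under any Gaussian law. Thus $\|Q^2g_x\|\le81\|Qg_x\|^2$.

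**Lemma A.2 (Controls on the fields).**

*(a) At any $x$, the function $\eta_q$ and its first two derivatives, and the field $v_q$ and its first derivative, are bounded by $C[q]_x$. Derivatives are taken in $(t,S)$ and measured with $|\cdot|_x$.*

*(b) For $x\in B(z,5r)$, we have $|v_{g_z}(x)+\frac12(x-z)|_z\le\frac18|x-z|_z$.*

*(c) $[g_z]_x\le CK(x,z)^{1/2}$. For $z',z''\in B(z,5r)$,*
$$[g_{z'}]_x\le CK(x,z)^{1/4},\qquad[g_{z'}-g_{z''}]_x\le CK(x,z)^{1/4}|z'-z''|_z .$$

*Proof.* (a) At $x=(0,I)$, the first two derivatives of $\ln g_x$ along $(h,H)$ are
$$\tfrac12h^\top\xi+\tfrac14(\xi^\top H\xi-\operatorname{tr}H)\qquad\text{and}\qquad\tfrac14\operatorname{tr}H^2-\tfrac12|h+H\xi|^2 .$$
By hypercontractivity, the first two derivatives of $g_x$ in unit directions have the form $Qg_x$, with $\deg Q\le4$ and $\|Qg_x\|\le C$. Finally, $v_q=(2S\nabla_t\eta_q,\,4S(\nabla_S\eta_q)S)$.

(b) Take $z=(0,I)$ and put $h=S(I+S)^{-1}t$. Gaussian integration gives
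$$v_{g_z}(x)=K(x,z)\big(-h,\ S(I-S)(I+S)^{-1}+\Pi hh^\top\big)=-\tfrac12(x-z)+O(|x-z|_z^2).$$

(c) Let $Q,Q'$ have degree at most 4, with $\|Qg_x\|\le1$ and $\|Q'g_{z'}\|\le1$. Applying Cauchy–Schwarz twice,
$$|\langle Qg_x,Q'g_{z'}\rangle|\le K(x,z')^{1/2}\|Q^2g_x\|^{1/2}\|Q'^2g_{z'}\|^{1/2}\le CK(x,z')^{1/2}.$$
In the same way, $K(x,z')\le K(x,z)^{1/2}(\int g_{z'}^4/g_z^2)^{1/4}$. For $z=(0,I)$ and $z'=(t',S')\in B(z,5r)$, this integral equals
$$\det\big(I-(S'-I)^2\big)^{-1/2}\,e^{t'^\top(2I-S')^{-1}t'}\le C .$$
For the difference, integrate $dg$ along the segment from $z'$ to $z''$. $\square$

The next lemma is the stable form of (1). It compares two points moved by the same residual, at any distance from each other.

**Lemma A.3 (Two-particle inequality).** *Let $U=\{x\}\cup B(z,r)$ and $\lambda\in\mathbb R$. Put $x'=\mathcal R_x(\alpha v_q(x))$ and $z'=\mathcal R_z(\alpha v_q(z))$. If $\alpha[q]_U\le1/C$, then*
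$$\big|e^{\alpha\eta_q(x)}E_{z'}(x')-E_z(x)\big|\le C\big(\alpha[q-\lambda g_z]_U+\alpha^2[q]_U^2\big)E_z(x).\tag{5}$$
*If $v_q(z)=0$, then*
$$|\langle H_zg_x,q\rangle|\le C[q-\lambda g_z]_U\,E_z(x).\tag{6}$$

*Proof.* Take $z=(0,I)$ and write $E=E_z(x)$. The point $\mathcal R_x(v)$ is the value at time 1 of the solution, with initial data $(x,v)$, of either $\ddot x=0$ or the geodesic equations
$$\ddot t=\dot SS^{-1}\dot t,\qquad\ddot S=\dot SS^{-1}\dot S-\Pi\,\dot t\dot t^\top .$$
The right-hand sides are holomorphic. They are Lipschitz with a universal constant on a complex neighborhood of $((0,I),0)$ of universal radius, in Euclidean and Frobenius norms. By Picard's theorem and Gronwall's lemma, $\mathcal R$ has the same properties on a smaller such neighborhood. By affine invariance, $\mathcal R_x(v)=x+v+O(|v|_x^2)$ at every $x$.

For complex $a$ with $|a|[q]_U\le1/C$, set $x(a)=\mathcal R_x(av_q(x))$ and $z(a)=\mathcal R_z(av_q(z))$. Let $(\Delta t,\Delta S)=x(a)-z(a)$ and
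$$F(a)=\tfrac14e^{a\eta_q(x)}\Big(\Delta t^\top S_z(a)^{-1}\Delta t+\operatorname{tr}\big(S_z(a)^{-1}\Delta S\,S(a)^{-1}\Delta S\big)\Big).$$
This function is holomorphic, and it equals $e^{a\eta_q(x)}E_{z(a)}(x(a))$ for real $a$. Since $|x(a)-x|_x$ and $|z(a)-z|_z$ are small,
$$|F(a)|\le C\big(|\Delta t|^2+\|\Delta S\,S^{-1/2}\|_F^2\big).$$

We claim that $|F(a)|\le CE$.

- If $x\in B(z,r)$, Lemma A.2(a) and the Lipschitz property of $\mathcal R$ give $|x(a)-z(a)|_z\le C|x-z|_z\le C\sqrt E$.
- Otherwise $E\ge2r_1$. The triangle inequality and (3) give $|F(a)|\le C(E+1+\|S\|+\|S^{-1}\|)\le CE$.

Cauchy's estimates now yield
$$|F'(0)|\le C[q]_UE,\qquad|F(\alpha)-E-\alpha F'(0)|\le C\alpha^2[q]_U^2E .$$
The number $D(q)=F'(0)$ is linear in $q$. By (1), it equals $\langle H_zg_x,q\rangle$ when $v_q(z)=0$. In particular, $D(g_z)=\langle g_x,H_zg_z\rangle=0$. Hence
$$|D(q)|=|D(q-\lambda g_z)|\le C[q-\lambda g_z]_UE,$$
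which proves (5) and (6). $\square$

## B. Proof of Proposition 3.2

**Existence of a stationary point.** Let $\gamma=C_1(\|b\|+s\delta^{1/4}\kappa)$, with $C_1$ large and universal. Then $\gamma\le2C_1c_0\kappa\le\kappa$. Consider the compact convex set of configurations $(m_i,z_i)_{i\le s}$ such that
$$|m_i-\omega_i^0+\kappa|\le\gamma,\qquad\omega_i^0|z_i-x_i^0|_{x_i^0}\le\gamma .$$
For such a configuration, put $q=y-\sum_im_ig_{z_i}$. By Lemma A.2(c), for each $i$,
$$q=\omega_i^0g_{x_i^0}-m_ig_{z_i}+h_i,\qquad[h_i]_{\mathcal C_i}\le\|b\|+Cs\delta^{1/4}\kappa\le C\gamma/C_1 .$$
Map $(m_i,z_i)$ to $\big(m_i+\eta_q(z_i)-\kappa,\ z_i+v_q(z_i)/\omega_i^0\big)$.

The new weight is $\omega_i^0K(z_i,x_i^0)-\kappa+\eta_{h_i}(z_i)$. It is within $C\gamma^2/\omega_i^0+C\gamma/C_1\le\gamma$ of $\omega_i^0-\kappa$.

By Lemma A.2(a,b) and $v_{g_{z_i}}(z_i)=0$, the new position is within $(\frac58+C/C_1)\gamma/\omega_i^0\le\gamma/\omega_i^0$ of $x_i^0$.

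Brouwer's theorem gives a fixed point $\mu^\star$, which satisfies the stated bounds. Put $q^\star=y-\Psi\mu^\star$ and $\rho_i=q^\star-\kappa g_{x_i^\star}$. Then
$$\eta_{\rho_i}(x_i^\star)=0,\qquad v_{\rho_i}(x_i^\star)=0,\qquad[\rho_i]_{\mathcal C_i}\le C\gamma\le Cc_0\kappa .\tag{7}$$

**Optimality and uniqueness.** By (7) and Taylor's formula, $|\eta_{\rho_i}|\le Cc_0\kappa\min(1,E_{x_i^\star})$ on $\mathcal C_i$. By Lemma A.1(a), $1-K(\cdot,x_i^\star)\asymp\min(1,E_{x_i^\star})$. Hence
$$\kappa-\eta_{q^\star}\asymp\kappa\min(1,E_{x_i^\star})\quad\text{on }\mathcal C_i .\tag{8}$$
The cells cover $\mathcal X$, and
$$J(\mu)-J(\mu^\star)=\int(\kappa-\eta_{q^\star})\,d\mu+\tfrac12\|\Psi(\mu-\mu^\star)\|^2 .\tag{9}$$
So $\mu^\star$ is optimal. Any other minimizer is carried by the $x_i^\star$ and has the same image under $\Psi$. By Lemma A.2(c), the Gram matrix of the $g_{x_i^\star}$ is strictly diagonally dominant, which gives uniqueness. $\square$

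## C. Proof of Theorem 3.3

**Roadmap of the proof.** We attach to each component a weightless reference particle. Lemma A.3 keeps the weighted energy of the true particles, relative to these references, very small. The iteration then behaves like a system of $s$ weakly coupled atoms, whose masses grow and saturate.

**Definitions.** Proposition 3.2 applies. Write $w_i=\omega_i^\star\in[\omega_i^0/2,\omega_i^0]$ and $g_i=g_{x_i^\star}$. We drop the index $k$ and mark the next iterate by $+$. The reference particle $z_i$ starts at $x_i^\star$ and follows the position update of Algorithm 1. With $L=(M/\kappa)^5$, set
$$V_j=\min\{L,\min_iE_{z_i}(x_j)\},\qquad\mathcal E=\sum_j\omega_jV_j,$$
$$\chi_{ij}=\big(1-E_{z_i}(x_j)/r_1\big)_+,\qquad m_i=\sum_j\omega_j\chi_{ij},\qquad e_i=|z_i-x_i^\star|_{x_i^\star},$$
$$\varrho=\sum_i\big(|m_i-w_i|+w_ie_i\big),\qquad\zeta=\frac{\kappa^2}Me^{-\alpha\kappa(k-1)/4},\qquad P=\epsilon\varrho+\zeta .$$

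For a universal $A_0$ fixed in Step 5, we prove the following by induction on $N$:
$$e_i\le r,\quad m_i\le3w_i,\quad\mathcal E\le M\Big(\frac\kappa M\Big)^6e^{-\alpha\kappa(k-1)/2}\quad(k\le N),\qquad\sum_{k<N}\alpha\varrho\le\frac{A_0s\Gamma}\theta .\tag{$H_N$}$$
The choice of $\omega_{\rm in}$ gives $m_i^1\le p\,\omega_{\rm in}<w_i/2$ and
$$\mathcal E^1e^{\Gamma/2}\le pL\sqrt{M\omega_{\rm in}}\le M(\kappa/M)^6 .\tag{10}$$
So $(H_1)$ holds. Assume $(H_N)$ and let $k\le N$.

### Step 1: Decomposition of the residual

By Lemma A.1(c), if $i$ minimizes $E_{z_i}(x)$, then $x\in\mathcal C_i$. A point with $K(x,x_i^0)>\delta$ belongs to no other cell. This applies to all of $B_i$, which contains $B(z_i,r)$. Hence $V_j=E_{z_i}(x_j)$ when $x_j\in B(z_i,r)$, and for each $j$ at most one $\chi_{ij}$ is nonzero.

It follows that $\mu(\mathcal X)\le\sum_im_i+\mathcal E/r_1\le4M$ and $\|q\|\le6M$. Since $\alpha M\le c_0$, the next iterate is well defined. Points of $B(z_i,r)$ stay in $B_i$ and are not clipped, and $B(z_i^+,r)\subset B_i$.

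By Cauchy–Schwarz,
$$\sum_j\omega_j\min(1,\sqrt{V_j})\le2\sqrt{M\mathcal E}\le2\zeta\kappa/M .\tag{11}$$
As $\|g_x-g_z\|^2\le2E_z(x)$, the function $u=\Psi\mu-\sum_im_ig_{z_i}$ satisfies $\|u\|\le C\zeta$. For each $i$,
$$q=(w_i+\kappa)g_i-m_ig_{z_i}+\rho_i+h_i,\qquad h_i=\sum_{i'\ne i}(w_{i'}g_{i'}-m_{i'}g_{z_{i'}})-u .\tag{12}$$
Lemma A.2(c) and $\delta^{1/4}\le\epsilon$ give $[h_i]_{\mathcal C_i}\le CP$. With $\lambda_i=w_i+\kappa-m_i$, we get from (7)
$$[q-\lambda_ig_{z_i}]_{\mathcal C_i}\le C(c_0\kappa+w_ie_i+P),\qquad\alpha[q]_{\mathcal C_i}^2\le C\epsilon(\kappa+\varrho+\zeta)\le C(c_0\kappa+P).\tag{13}$$

### Step 2: One-step estimates

*Reference particles.* By (7) and Lemma A.2(a), both $v_{\rho_i}(z_i)$ and $\eta_{\rho_i}(z_i)$ are $O(\kappa e_i)$. Moreover,
$$z_i^+=z_i+\alpha v_q(z_i)+O\big(c_0\alpha|v_q(z_i)|\big).$$
Using (12), Lemma A.2(b) and $\kappa\le2c_0w_i$, we obtain
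$$e_i^+\le(1-\alpha w_i/4)\,e_i+C\alpha P .\tag{14}$$

*Energies.* For $x_j\in\mathcal C_i$, combine (5), (13) and Lemma A.1(d):
$$E_{z_i^+}(x_j^+)\le E_{z_i}(x_j)\exp\Big(\alpha\big(-\eta_q(x_j)+\tfrac\kappa2+C(w_ie_i+P)\big)\Big).\tag{15}$$
We use this with the minimizing index $i$ when $V_j<L$. When $V_j=L$, positivity of $K$ and Lemma A.1(a,c) give
$$\eta_q(x_j)\le\eta_y(x_j)\le M(2/L)^{1/4}+\|b\|\le\kappa/2,$$
while $V_j^+\le V_j$. Summing over all particles,
$$\mathcal E^+\le\mathcal E\exp\Big(-\tfrac{\alpha\kappa}2+C\alpha\big(P+\textstyle\sum_iw_ie_i\big)\Big).\tag{16}$$

*Masses.* Suppose $\chi_{ij}>0$ or $\chi_{ij}^+>0$. Then $x_j^+\in B_i$ is an interior point of $\mathcal X$, so particle $j$ was not clipped. By (5) with $\lambda=0$, its energy relative to $z_i$ changes by a factor $1+O(\alpha M)$. Hence $x_j\in B(z_i,r)$, and
$$|\chi_{ij}^+-\chi_{ij}|\le C\alpha MV_j,\qquad|\eta_q(x_j)-\eta_q(z_i)|\le CM\sqrt{V_j} .$$
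With (11) and (12), this gives
$$m_i^+=m_ie^{\alpha(\eta_q(z_i)-\kappa)}+O(\alpha\kappa\zeta),\qquad\eta_q(z_i)-\kappa=w_i-m_i+O(w_ie_i+P).\tag{17}$$

### Step 3: Size of the perturbation

We have $\varrho\le3M$, so $\sum_{k\le N}\alpha\varrho\le(A_0+1)s\Gamma/\theta$. Also $\sum_k\alpha\zeta\le C\kappa/M\le Cc_0\theta/s$. Put $\iota=C(A_0+1)c_0$, which can be made as small as we wish. Then
$$\sum_{k\le N}\alpha P\le\frac{\iota\theta\,\Gamma}{sG}.\tag{18}$$
Moreover, there is a nonnegative sequence $P'$ such that
$$P\le\iota\theta\,\omega_{\min}+P',\qquad\sum_{k\le N}\alpha P'\le\iota\theta .\tag{19}$$
Indeed, if $G=\Gamma$, take $P'=P$. Otherwise $M\le sG\omega_{\min}$, so $\epsilon\varrho\le3c_0\theta\omega_{\min}$, and we take $P'=\zeta$.

Since $e_i^1=0$, iterating and summing (14) gives
$$e_i\le C\iota\theta\le r\quad(k\le N+1),\qquad\sum_{k\le N}\alpha(w_ie_i+P)\le C\iota\,\Gamma/s .\tag{20}$$

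### Step 4: Growth and saturation of the masses

Let $k_i\in[2,\infty]$ be the first index at which $m_i\ge w_i/2$.

*Before $k_i$.* Choose $j$ with $E_i(x_j^1)\le R$. Initially, $E_{z_i}(x_j)\le2R+1$ by Lemma A.1(c).

Suppose $E_{z_i}(x_j)\le4R+2$ at a step $k<k_i$. Then $K(x_j,z_i)\ge\theta$. Also $K(x_j,x_i^0)\ge e^{-8R-5}>\delta$, so $x_j\in\mathcal C_i$. Since $\lambda_i\ge w_i/2$, the bounds (13), (19), (20) and $\kappa\le c_0\theta\omega_{\min}$ give
$$\eta_q(x_j)-\kappa-C(w_ie_i+P)\ge\theta w_i/4-C'P',$$
where $C$ is the constant of (15) and $C'$ is universal.

By (15) and (19), the energy of this particle therefore stays below twice its initial value. So the supposition persists by induction. For $k\le\min(k_i,N)$, the weight of the particle then satisfies
$$\tfrac12\omega_{\rm in}\,e^{\alpha\theta w_i(k-1)/4}\le\omega_j^k\le4M .$$
Hence
$$\alpha w_i\min(k_i,N)\le C\Gamma/\theta .\tag{21}$$

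*From $k_i$ on.* Suppose $k_i\le N+1$, and put $\varphi_i=\ln(m_i/w_i)$. By (17), $|\varphi_i|\le\ln2$ at step $k_i$. As long as $|\varphi_i|\le1$, we have $m_i\ge\kappa$, and (17) reads
$$\varphi_i^+=\varphi_i-\alpha w_i(e^{\varphi_i}-1)+O\big(\alpha(w_ie_i+P)\big).$$
Therefore
$$|\varphi_i^+|\le(1-\alpha w_i/2)|\varphi_i|+C\alpha(w_ie_i+P).\tag{22}$$
By (19) and (20), $|\varphi_i|\le\ln2+C\iota\le1$ for $k_i\le k\le N+1$. In particular $m_i\le3w_i$ up to step $N+1$. Summing (22) gives
$$\sum_{k_i\le k\le N}\alpha|m_i-w_i|\le C+C\i\Gamma/s\Big|_{\,\i=\iota}.\tag{23}$$

### Step 5: Closing the induction

Before $k_i$ we have $|m_i-w_i|\le w_i$. So (20), (21) and (23) give
$$\sum_{k\le N}\alpha\varrho\le C_2s\Gamma/\theta+C\iota\Gamma,$$
where $C_2$ does not depend on $A_0$. Take $A_0=C_2+1$, and then $c_0$ small. This proves the last part of $(H_{N+1})$.

By (20), the error terms in the exponent of (16) sum to at most $C\iota\Gamma\le\Gamma/2$. With (10), this proves the bound on $\mathcal E$. The bounds on $e_i$ and $m_i$ were obtained in Steps 3 and 4. Thus $(H_N)$ holds for all $N$.

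### Step 6: Exponential convergence

By (21), $k_0=\max_ik_i\le C\Gamma/(\alpha\theta\omega_{\min})$. For $k\ge k_0$, let $\Phi=\sum_i(C_3e_i+|\varphi_i|)$, with $C_3$ large and universal. By (14) and (22),
$$\Phi^+\le\Phi-\frac\alpha8\sum_iw_i(C_3e_i+|\varphi_i|)+Cs\alpha(\epsilon\varrho+\zeta).$$
The last sum is comparable to $\varrho$, and $s\epsilon\le c_0$. Hence
$$\Phi^+\le(1-\alpha\omega_{\min}/32)\,\Phi+Cs\alpha\zeta .$$
Since $\kappa\le c_0\omega_{\min}$,
$$\Phi\le Cs\big(e^{-\alpha\omega_{\min}(k-k_0)/32}+\zeta/\omega_{\min}\big).$$
As $\ln(M/\kappa)\le\Gamma$, we obtain $M\Phi\le Cs\kappa e^{-\alpha\kappa k/4}$ for $k\ge C\Gamma/(\alpha\theta\omega_{\min})$.

Finally, (8), (9), (12) and Lemma A.1(c) give
$$J(\mu^k)-J(\mu^\star)\le C\kappa(\mathcal E+M\Phi^2)+C(\varrho+\zeta)^2\le C(M^2\Phi^2+\zeta^2).$$
This proves (2). Weak convergence follows from $\mathcal E\to0$, $z_i\to x_i^\star$ and $m_i\to w_i$. $\square$

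## D. Proof of Theorem 3.4

**Localization.** Let $\mu$ be stationary, $f=\Psi\mu$ and $q=y-f$. Each atom satisfies
$$\kappa=\eta_q(x_j)\le M\max_iK(x_j,x_i^0)+\|b\|,$$
so it lies in some $\mathcal Z_i$. These sets are disjoint by hypothesis, and $B_i\subset\mathcal Z_i$. Moreover,
$$\kappa\,\mu(\mathcal X)=\langle f,y-f\rangle\le\|y\|^2/4\le M^2 .$$

Fix $i$. Let $\mu_i$ be the restriction of $\mu$ to $\mathcal Z_i$, and $f_i=\Psi\mu_i$. By Lemma A.2(c),
$$q_i:=q+f_i=\omega_i^0g_{x_i^0}+h,\qquad[h]_{\mathcal Z_i}\le\|b\|+C\Big(M+\frac{M^2}\kappa\Big)c_0\frac{\kappa^2}{M^2}\le Cc_0\kappa .$$
As in Appendix B, apply Brouwer's theorem to $z\mapsto z+v_{q_i}(z)/\omega_i^0$. It gives a point $z$ with $v_{q_i}(z)=0$ and $\omega_i^0|z-x_i^0|_{x_i^0}\le Cc_0\kappa$. Thus $[q_i-\omega_i^0g_z]_{\mathcal Z_i}\le Cc_0\kappa$. By (6),
$$\langle H_zg_x,q_i\rangle\le\tfrac\kappa2E_z(x)\qquad\text{for }x\in\mathcal Z_i .$$

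**Fusion of the atoms.** The covariance part of $\nabla^{\mathfrak g}E_z(x)$ is $2(SS_z^{-1}S-S_z)$. Since $z$ is interior to $\mathcal X$, this matrix is positive definite on the eigenspace of $S$ for $\sigma_+^2$, and negative definite on the one for $\sigma_-^2$. So $-\nabla^{\mathfrak g}E_z$ is a feasible direction. Stationarity then gives, at each atom,
$$dE_z[v_q]=\tfrac12d\eta_q[\nabla^{\mathfrak g}E_z]\ge0 .$$
Integrating (1) against $\mu_i$, we find
$$\kappa\int E_z\,d\mu_i\le\langle H_zf_i,q_i\rangle-\langle H_zf_i,f_i\rangle\le\frac\kappa2\int E_z\,d\mu_i ,$$
because $H_z\succeq0$. Hence $\mu_i$ is carried by $z$.

**Conclusion.** If some $\mu_i$ vanishes, then $\|q\|\ge\eta_{q_i}(x_i^0)\ge\omega_i^0-\kappa$. This gives the lower bound on $J(\mu)$.

Otherwise, for each $i$, the condition $\eta_q(z)=\kappa$ shows that $\mu_i$ has mass $\omega_i^0-\kappa+O(c_0\kappa)$. So $q-\kappa g_z$ satisfies (7) at $z$, with $\mathcal Z_i$ in place of $\mathcal C_i$. As in (8), $\eta_q\le\kappa$ on $\mathcal Z_i$. Outside these sets, $\eta_q\le\eta_y<\kappa$. Identity (9), written at $\mu$, shows that $\mu$ is optimal. $\square$

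## E. Proofs of Corollaries 4.1 and 4.2

**Noise.** The density of each $\mathcal N(X_l,\frac{\tau^2}2I)$ has $L^2$ norm $W_0$, so $\mathbb E\|b\|\le W_0/\sqrt n$. Changing one observation changes $\|b\|$ by at most $2W_0/n$. By McDiarmid's inequality, with probability at least $1-\nu/2$,
$$\|b\|\le\frac{W_0}{\sqrt n}\Big(1+\sqrt{2\ln(2/\nu)}\Big)\le c_0\kappa .$$
Since $M\le W_0$, the weight $\omega_{\rm in}$ is admissible, and $\Gamma\le13\ln n$. Theorem 3.3 is deterministic, so the initialization may reuse the sample.

**Proof of Corollary 4.1.** We have $\frac{\tau^2}4I\preceq S_i^0\preceq\frac{3\tau^2}4I$, as Section 3.2 requires. Since $du_{\max}^2/\tau^2\le\ln A$,
$$\omega_i^0=a_i^0W_0\det(I+2\Sigma_i^0/\tau^2)^{-1/4}\ge W_0A^{-3/2}.$$

If $X_j$ comes from component $i$, then
$$\mathbb E\,E_i(x_j^1)\le\frac{du_{\max}^2}{\tau^2}+\frac{du_{\max}^4}{\tau^4}\le2\ln A .$$
Take $R=4\ln A$. By Markov's inequality, each particle satisfies $E_i\le R$ with probability at least $a_{\min}/2$. The condition on the positions therefore fails with probability at most $se^{-pa_{\min}/2}\le\nu/2$.

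The quantities $s$, $G$, $1/\theta$ and $1/\epsilon$ are all $A^{O(1)}$. So the conditions on $\kappa$ and $\alpha$ hold for $C$ large.

It remains to bound the coherence. On $\mathcal X$, the relative eigenvalues in (3) lie in $[\frac1{16},16]$. Hence $K(x,x_{i'}^0)\le e^{-cE_{i'}(x)}$ for a universal $c>0$. For $x\in\mathcal C_i$,
$$5\big(1+E_{i'}(x)\big)\ge E_i(x)+E_{i'}(x)\ge\frac{|t_i^0-t_{i'}^0|^2}{6\tau^2}\ge\frac{C^2}6\ln A .$$
Thus $\delta\le\epsilon^4$ for $C$ large, and Theorem 3.3 applies.

By Proposition 3.2, both $|x_i^\star-x_i^0|_{x_i^0}$ and $|\omega_i^\star/\omega_i^0-1|$ are $O(\kappa/\omega_i^0)$. The stated errors follow from $\tau^2\le2du_{\max}^2$ and
$$\big|\ln\det\big((S_i^0)^{-1}S_i^\star\big)\big|=O\big(\sqrt d\,|x_i^\star-x_i^0|_{x_i^0}\big).\qquad\square$$

**Proof of Corollary 4.2.** A block comes entirely from component $i$ with probability at least $a_{\min}^m$. Condition on this event.

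Adding $\frac{\tau^2}4I$ to both matrices can only decrease $E_i(x_j^1)$. This is clear for the mean term. The trace term is half the symmetrized Kullback–Leibler divergence of two centered Gaussians, which decreases under convolution. We may therefore bound the energy at $\tau=0$.

Let $d'=1$ in the diagonal model and $d'=d$ in the full one, so that $m-1=2d'+1$. The mean of the inverse Wishart law gives
$$\mathbb E(\Pi\hat\Sigma_j)^{-1}=\frac{2d'+1}{d'}(\Sigma_i^0)^{-1}\preceq3(\Sigma_i^0)^{-1}.$$
Hence
$$\mathbb E\,E_i(x_j^1)\le\frac d{2m}+\frac{d+3d-2d}4\le d .$$
With $R=2d$, Markov's inequality shows that the condition on the positions fails with probability at most $se^{-pa_{\min}^m/2}\le\nu/2$.

For $x\in\mathcal C_i$ and $i'\ne i$, Lemma A.1(b) gives $1+E_i(x_{i'}^0)=O\big((1+E_{i'}(x))^3\big)$. By Lemma A.1(a),
$$\delta=O\Big(\max_{i\ne i'}E_i(x_{i'}^0)^{-1/12}\Big).$$
Since $1/\theta=e^{8d+2}$ and $1/\epsilon=T^{O(1)}$, all the hypotheses of Theorem 3.3 hold for $C$ large. $\square$
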